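# THE COST OF ALTERNATION: WORST-CASE GENERALIZATION OF ADVERSARIAL LANGEVIN TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a bounded loss is minimized by Langevin dynamics, the temperature alone controls generalization. We show that this fails in adversarial training, and that the missing quantity is the number of times the two players alternate. We study continuous-time Langevin descent–ascent on an arbitrary smooth loss with values in $[0,1]$, with diagonal weight decay and the matching Gaussian initialization. With $N$ samples, inverse temperature $\beta$ and $n$ alternations, the expected generalization gap is at most
$$20\min\Big\{1,\ \sqrt{n(1+\beta)}\,\min(\beta,\sqrt N)/N\Big\}.$$
This bound involves no dimension, gradient norm, training time or convexity. It is attained in the worst case up to an absolute constant when $\beta\ge C\log 2N$, and up to a constant depending on $\beta$ for every $\beta>0$. At any fixed temperature, order $N^2$ alternations are therefore necessary and sufficient for a constant worst-case gap. We also give an explicit game, with polynomially bounded dimension and derivatives, in which simultaneous descent–ascent memorizes the sample at arbitrarily high temperature.

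## 1 INTRODUCTION

Adversarial reinforcement learning trains two networks against each other on the same data. Anonymous (n.d.) models it as a mean-field differential game and seeks generalization bounds free of the dimension, norm and capacity of the parameters. Theorem 5.2 of that paper gives an $\mathcal O(1/N)$ bound for alternating stochastic gradient Langevin dynamics (SGLD), and its form suggests that the players should alternate rarely. However, the bound grows with the gradient norms and the training time, and it comes with no lower bound. This leaves open whether a capacity-free bound exists and whether alternation has a real statistical cost.

We answer both questions for the continuous-time dynamics, with bounded loss and Gaussian initialization matched to the weight decay. Our contributions are as follows.

(i) We bound the generalization gap using only the temperature, the sample size and the number $n$ of alternations. The bound grows like $\sqrt n$ (Section 3).

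(ii) We prove matching lower bounds, with absolute constants when $\beta\ge C\log 2N$ and with constants depending on $\beta$ otherwise. For all $\beta\ge1$, the worst-case gap is determined up to a polylogarithmic factor in $N$ (Section 4).

(iii) We show that no bound in terms of temperature and sample size alone holds for simultaneous training (Section 5).

Stability bounds for SGLD (Mou et al., 2018) and for minimax algorithms (Farnia and Ozdaglar, 2021; Lei et al., 2021; Zeng et al., 2026) depend on gradient or smoothness constants. Time-uniform bounds such as those of Li et al. (2020) also use gradient bounds and are exponential in $\beta$. The closest work is Harel et al. (2025). For Langevin *minimization*, they bound the gap by $\mathcal O(\sqrt{\beta/N})$ at all times. Their proof uses a stationary Gibbs law, which descent–ascent does not have in general.

## 2 PRELIMINARIES

Let $\theta=(\theta_z,\theta_d)$ collect the parameters of the learner and the adversary. Let $S=(X_1,\dots,X_N)$ be i.i.d. from $\mu$, and put
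$$J(\theta)=\mathbb E_{X\sim\mu}J^0(\theta;X),\qquad J_N(\theta)=\frac1N\sum_{i=1}^NJ^0(\theta;X_i).$$
The loss $J^0$ takes values in $[0,1]$ and is *smooth*, meaning $C^2$ in $\theta$ with bounded first and second derivatives. No upper bound below uses the size of these derivatives. For example, $J^0$ can be the payoff of a game between two residual networks. Conversely, every such loss is the running cost of a one-layer game.

Fix weight-decay coefficients $\Lambda_i>0$ and let $\nu=\bigotimes_i\mathcal N(0,1/\Lambda_i)$. A *block* with coordinate set $I$ and potential $f$ runs
$$d\theta_i=-\big(\partial_if(\theta)+\Lambda_i\theta_i\big)dt+\sqrt2\,dB_i,\qquad i\in I,\tag{1}$$
for a prescribed time, with the other coordinates fixed.

A *round* is a block for $\theta_z$ with $f=\beta J_N$, followed by a block for $\theta_d$ with $f=-\beta J_N$. Training draws $\theta$ from $\nu$ and runs $n$ rounds. The block lengths are arbitrary nonnegative numbers that do not depend on $S$. Up to a rescaling of time, this is the small-step limit of alternating SGLD with weight decay.

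Write $\rho^S$ for the law of the output and $er=\mathbb E[J(\theta)-J_N(\theta)]$. Let $\mathcal G(n,\beta,N)$ be the supremum of $|er|$ over all dimensions, losses, data distributions, coefficients $\Lambda_i$ and block lengths. It is nondecreasing in $n$. Define
$$\Gamma=\Gamma(n,\beta,N)=\min\Big\{1,\ \frac{\sqrt{n(1+\beta)}\,\min(\beta,\sqrt N)}{N}\Big\}.$$
We denote the Rényi divergence by $D_\alpha$, with $D_1=\mathrm{KL}$.

## 3 A CAPACITY-FREE GENERALIZATION BOUND

We first bound the sensitivity of the output to the potentials in the supremum norm.

**Theorem 3.1** *Run $m$ blocks from $\nu$ with smooth potentials $f_1,\dots,f_m$. Run them again with $f_1',\dots,f_m'$, using the same coordinate sets and lengths. Suppose that*

- *every potential has oscillation at most $B$;*
- *$\|f_j-f_j'\|_\infty\le\delta$ for every $j$.*

*Then the output laws satisfy $D_\alpha(\rho\|\rho')\le400\,\alpha\, m(1+B)\delta^2$ for all $\alpha\ge1$.*

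The potentials of different blocks need not be related, so the theorem also covers general-sum games with any number of players.

**Theorem 3.2** *For all $n,\beta,N$,*
$$|er|\le\min\Big\{1,\ \sqrt{\frac{n\beta}{N}},\ \frac{20\beta\sqrt{n(1+\beta)}}{N}\Big\}\le20\,\Gamma .$$
*The same bound holds if the output is evaluated with any other measurable loss with values in $[0,1]$.*

**Comparison with existing works.** The middle term comes from iterating the argument of Harel et al. (2025). The last term has the $1/N$ rate of Anonymous (n.d.), without gradient norms or aggregated step sizes. Composition theorems for differential privacy do not yield Theorem 3.1, because they need a bound for each block from every starting point.

**Proof sketch.** Tilt the path law by a function of the output. Let $e_j$ be the relative entropy that the tilt spends in block $j$, and let $\sigma_j$ be the entropy produced in that block. We show that the block contributes $\mathcal O(\delta\sqrt{e_j(1+\sigma_j)})$ to the response. Both $e_j$ and $\sigma_j$ telescope, so Cauchy–Schwarz gives the factor $\sqrt m$. The idea of bounding a response by entropy production comes from stochastic thermodynamics (Dechant and Sasa, 2020; Ptaszyński et al., 2024). Details are in Appendix A.

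## 4 MATCHING LOWER BOUNDS

**Theorem 4.1** *There are absolute constants $c,C>0$ such that $\mathcal G(n,\beta,N)\ge c\,\Gamma$ for all $n,N\ge1$ and $\beta\ge C\log2N$.*

**Theorem 4.2** *For every $\beta>0$ there is $c(\beta)>0$ such that $\mathcal G(n,\beta,N)\ge c(\beta)\,\Gamma$ for all $n,N\ge1$.*

At a fixed temperature, the worst-case gap is thus of order $\min\{1,\sqrt n/N\}$. Dividing the loss by $\beta\ge1$ shows that $\mathcal G(n,\beta,N)\ge\mathcal G(n,1,N)/\beta\ge c\,\Gamma/\beta^{5/2}$. Hence Theorem 3.2 is sharp within a factor $\mathcal O(\log^{5/2}2N)$ for every $\beta\ge1$. The constructions use large derivatives and coordinate-dependent weight decay.

**Comparison with existing works.** If both players descend, every block preserves the measure $e^{-\beta J_N}\nu$. The argument of Harel et al. (2025) then bounds the gap by $\sqrt{\beta/2N}$ for every $n$. The growth to a constant gap is therefore caused by the opposition between the players. The threshold $N^2$ also occurs in adaptive data analysis (Steinke and Ullman, 2015), where the analyst chooses a new query in each round. Here the loss is fixed.

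**Proof sketch.** The adversary raises the loss at the learner's position, and the learner slides down in a direction slightly biased by the data. Repeating this cycle writes empirical means into the learner's parameters. The mechanism is a Brownian ratchet (Reimann, 2002). A correlation test, as in tracing attacks (Dwork et al., 2015), converts the stored information into a gap. Details are in Appendices B–D.

## 5 SIMULTANEOUS TRAINING

In simultaneous training, both players run (1) at once, with potentials $\beta J_N$ and $-\beta J_N$, starting from $\nu$.

**Theorem 5.1** *Let $0<\varepsilon<1$ and $0<\beta\le N$, and take all $\Lambda_i=1$. There are a data distribution and a smooth loss with values in $[0,1]$ such that simultaneous training satisfies*
$$\mathbb EJ_N(\theta_t)\le\varepsilon\quad\text{and}\quad\mathbb EJ(\theta_t)\ge1-\varepsilon\qquad\text{for all }t\ge1 .$$
*The dimension is $\mathcal O(N^2/\varepsilon)$. For fixed $\varepsilon$, the first two derivatives of the loss are bounded by a polynomial in $N/\beta$.*

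**Comparison with existing works.** For the same loss, changing the adversary from ascent to descent reduces the gap to at most $\sqrt{\beta/2N}$.

**Proof sketch.** Under gradient descent, a periodic potential creates no mean drift. Under descent–ascent, one with amplitude $A$ and frequency $\omega$ can create a drift of order $\omega A^3$. Each training point can therefore move its own coordinate far into the tail of the prior. Details are in Appendix E.

## 6 CONCLUSION

For bounded losses and continuous-time Langevin training from the Gaussian prior, the number of alternations plays the role of a capacity measure. Its worst-case cost is $\sqrt n$, and no fixed temperature removes it. Three questions remain open: the exact dependence on $\beta$ below $\log N$, sharp lower bounds with equal weight-decay coefficients, and the corresponding rates at a fixed step size.

## REFERENCES

Anonymous. Theoretical understanding of adversarial reinforcement learning via mean-field optimal control. Manuscript, n.d.

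A. Dechant and S. Sasa. Fluctuation–response inequality out of equilibrium. *PNAS*, 2020.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

S. Ethier and T. Kurtz. *Markov Processes: Characterization and Convergence*. Wiley, 1986.

F. Farnia and A. Ozdaglar. Train simultaneously, generalize better: Stability of gradient-based minimax learners. In *ICML*, 2021.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 1975.

I. Harel, Y. Wolanowsky, G. Vardi, N. Srebro, and D. Soudry. Temperature is all you need for generalization in Langevin dynamics and other Markov processes. In *NeurIPS*, 2025.

Y. Lei, Z. Yang, T. Yang, and Y. Ying. Stability and generalization of stochastic gradient methods for minimax problems. In *ICML*, 2021.

J. Li, X. Luo, and M. Qiao. On generalization error bounds of noisy gradient methods for non-convex learning. In *ICLR*, 2020.

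U. Mosco. Composite media and asymptotic Dirichlet forms. *Journal of Functional Analysis*, 1994.

W. Mou, L. Wang, X. Zhai, and K. Zheng. Generalization bounds of SGLD for non-convex learning: Two theoretical viewpoints. In *COLT*, 2018.

K. Ptaszyński, T. Aslyamov, and M. Esposito. Dissipation bounds precision of current response to kinetic perturbations. arXiv:2406.08361, 2024.

P. Reimann. Brownian motors: Noisy transport far from equilibrium. *Physics Reports*, 2002.

T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In *COLT*, 2015.

T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 2014.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NeurIPS*, 2017.

S. Zeng, Y. Lei, and Y. Ying. Generalization analysis of biased stochastic gradient methods for minimax problems. arXiv:2610.19322, 2026.

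## A APPENDIX: THE UPPER BOUND

We replace each block by a jump process, so that all generators are bounded. Let $O_\xi$ be the time-$\xi$ kernel of (1) with $f=0$, and set
$$\mathcal L\varphi(x)=\xi^{-1}\int(\varphi(y)-\varphi(x))\,e^{(f(x)-f(y))/2}\,O_\xi(x,dy).$$
As $\xi\to0$, the drift and covariance converge locally uniformly to those of (1), and large jumps are negligible. The output laws therefore converge weakly (Ethier and Kurtz, 1986, Section 7.4). Since $D_\alpha$ is weakly lower semicontinuous (van Erven and Harremoës, 2014), it suffices to prove Theorem 3.1 for jump processes.

Consider one block of length $t$. Put $P_s=e^{s\mathcal L}$ and $\pi=e^{-f}\nu$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\pi)$. The measure
$$c(dx,dy)=\xi^{-1}e^{-(f(x)+f(y))/2}\nu(dx)O_\xi(x,dy)$$
is symmetric. In this appendix, $\nabla g=g(y)-g(x)$, the symbols $g^+$ and $g^-$ denote the larger and smaller of $g(x),g(y)$, and $[\![F]\!]=\frac12\int F\,dc$. Thus $\langle g,\mathcal L\varphi\rangle=-[\![\nabla g\nabla\varphi]\!]$.

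Let $u_s=P_su_0$ and $\varphi_s=P_{t-s}\varphi_t$ be bounded above and bounded away from zero. Normalize them so that $p_s=u_s\varphi_s\pi$ is a probability measure. Define
$$\sigma=\int\log u_0\,dp_0-\int\log u_t\,dp_t,\qquad e=\int\log\varphi_t\,dp_t-\int\log\varphi_0\,dp_0 .$$
Let $\Psi(b,a)=b\log(b/a)-b+a$, so that $\Psi(b,a)\ge(b-a)^2/(2\max(a,b))$. Differentiation gives
$$\frac d{ds}\int\log u_s\,dp_s=-\int\varphi_s(x)\Psi(u_s(y),u_s(x))\,dc,$$
$$\frac d{ds}\int\log\varphi_s\,dp_s=\int u_s(x)\Psi(\varphi_s(y),\varphi_s(x))\,dc .$$
With $U=\sqrt{2\sigma}$ and $V=\sqrt{2e}$, it follows that
$$\int_0^t\Big[\!\!\Big[\frac{\varphi^+(\nabla u)^2}{u^+}\Big]\!\!\Big]ds\le U^2,\qquad\int_0^t\Big[\!\!\Big[\frac{u^+(\nabla\varphi)^2}{\varphi^+}\Big]\!\!\Big]ds\le V^2,\qquad\int_0^t[\![\,|\nabla u\nabla\varphi|\,]\!]\,ds\le UV.\tag{2}$$
The third inequality follows from the first two by Cauchy–Schwarz.

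**Lemma A.1** *For bounded $g$ and $0\le r\le t$,*
$$(t-r)\,|\langle gu_r,\mathcal L\varphi_r\rangle|\le V\big(\|g\|_{L^2(p_r)}+U\|g\|_\infty\big),\tag{3}$$
$$r\,|\langle g\varphi_r,\mathcal Lu_r\rangle|\le U\big(\|g\|_{L^2(p_r)}+V\|g\|_\infty\big).\tag{4}$$

**Proof.** For $s\ge r$, put $k_s=P_{s-r}(gu_r)/u_s$, so that $|k_s|\le\|g\|_\infty$. By self-adjointness,
$$\langle gu_r,\mathcal L\varphi_r\rangle=-[\![\nabla(k_su_s)\nabla\varphi_s]\!]\quad\text{for every }s\in[r,t].\tag{5}$$
Moreover,
$$\frac d{ds}\int k_s^2\,dp_s=-\int\varphi_s(x)u_s(y)(\nabla k_s)^2dc\le-[\![\varphi^+u^-(\nabla k)^2]\!].$$
Hence $\int_r^t[\![\varphi^+u^-(\nabla k)^2]\!]ds\le\|g\|^2_{L^2(p_r)}$.

Integrate (5) over $s$ and use $|\nabla(ku)|\le u^-|\nabla k|+\|g\|_\infty|\nabla u|$. Cauchy–Schwarz and (2) give (3). Reversing time and exchanging $u$ with $\varphi$ gives (4). ∎

**Lemma A.2** *If $\|h\|_\infty\le1$, then $\big|\int_0^t\langle hu_s,\mathcal L\varphi_s\rangle ds\big|\le V(4+13U)$.*

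**Proof.** Assume $t>0$. By (2), there is $r\in[t/3,2t/3]$ with $[\![|\nabla u_r\nabla\varphi_r|]\!]\le3UV/t$. By (3), the integral over $[0,r]$ has absolute value at most $V(1+U)\log3$.

For $s\ge r$, define
$$h_s=P_{s-r}h,\qquad g_s=\frac{P_{s-r}(h\varphi_s)}{\varphi_r}-h_s .$$
Then $|g_s|\le2$. The tilted kernel $P_{s-r}(x,dy)\varphi_s(y)/\varphi_r(x)$ sends $p_r$ to $p_s$. Pinsker's inequality between this kernel and $P_{s-r}(x,\cdot)$ gives
$$\|g_s\|^2_{L^2(p_r)}\le2\Big(\int\log\varphi_s\,dp_s-\int\log\varphi_r\,dp_r\Big)\le V^2 .$$

Write $\mathcal L(u_r\varphi_r)=\varphi_r\mathcal Lu_r+u_r\mathcal L\varphi_r+\Xi$. Then $\|\Xi\|_{L^1(\pi)}\le2[\![|\nabla u_r\nabla\varphi_r|]\!]\le6UV/t$. With $A(s)=\int h\,dp_s$, we have
$$\langle hu_s,\mathcal L\varphi_s\rangle=\langle h\varphi_s,\mathcal Lu_s\rangle-A'(s)=\langle(g_s+h_s)\varphi_r,\mathcal Lu_r\rangle-A'(s),$$
$$\int_r^t\langle h_s,\mathcal L(u_r\varphi_r)\rangle ds=\int(h_t-h)\,dp_r=A(t)-A(r)-\int g_t\,dp_r .$$
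The terms involving $A$ cancel, leaving
$$\int_r^t\langle hu_s,\mathcal L\varphi_s\rangle ds=-\int g_t\,dp_r+\int_r^t\Big(\langle g_s\varphi_r,\mathcal Lu_r\rangle-\langle h_su_r,\mathcal L\varphi_r\rangle-\langle h_s,\Xi\rangle\Big)ds .$$
The four terms are bounded by $V$, $6UV$, $V(1+U)$ and $4UV$. The second bound uses (4) and the third uses (3). Adding the contribution of $[0,r]$ proves the lemma. ∎

**Proof of Theorem 3.1.** Let $\rho^\lambda$ be the output law for the potentials $f_j+\lambda h_j$, where $h_j=f_j'-f_j$ and $0\le\lambda\le1$. Fix $\lambda$, and let $w_j$ be the density with respect to $\nu$ after block $j$. In that block, $u_0=w_{j-1}e^f$ and $u_t=w_je^f$. The maximum principle gives
$$e^{-jB}\le w_j\le e^{jB}.\tag{6}$$

Take $\psi$ bounded above and away from zero, with $\int\psi\,d\rho^\lambda=1$. In every block, let $\varphi_s$ be the conditional expectation of $\psi(\text{output})$ given the current state. The measures $p_s$ then agree at the junctions between blocks. Put $\mathrm{Ent}=\int\psi\log\psi\,d\rho^\lambda$. Telescoping gives
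$$\sum_je_j\le\mathrm{Ent},\qquad\sum_j\sigma_j\le mB-\int\psi\log w_m\,d\rho^\lambda\le2mB .$$
The first inequality uses $\int\varphi_0\log\varphi_0\,d\nu\ge0$ in the first block.

The logarithmic derivative in $\lambda$ of the jump rate is $h_j(x)-H_j$, where $H_j=(h_j(x)+h_j(y))/2$. By Duhamel's formula, block $j$ contributes
$$\int_0^{t_j}\Big(\langle h_ju_s,\mathcal L\varphi_s\rangle+[\![H_j\nabla u_s\nabla\varphi_s]\!]\Big)ds$$
to $\int\psi\,d(\partial_\lambda\rho^\lambda)$. By Lemma A.2 and (2), its absolute value is at most $\delta V_j(4+14U_j)$. Cauchy–Schwarz now gives
$$\Big|\int\psi\,d(\partial_\lambda\rho^\lambda)\Big|\le\kappa\sqrt{2\,\mathrm{Ent}},\qquad\kappa=\delta\sqrt m\,(4+28\sqrt B).\tag{7}$$

We integrate (7) with a varying exponent, as in Gross (1975). For $\alpha>1$, put $q=1+\lambda/(\alpha-1)$ and $F=(d\rho^0/d\rho^1)^{\alpha-1}$. Apply (7) with $\psi=F^q/\int F^qd\rho^\lambda$:
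$$\frac d{d\lambda}\log\|F\|_{L^q(\rho^\lambda)}\ge\frac{\mathrm{Ent}}{(\alpha-1)q^2}-\frac{\kappa\sqrt{2\,\mathrm{Ent}}}q\ge-\frac{(\alpha-1)\kappa^2}2 .$$
The logarithm of the norm equals $(\alpha-1)D_\alpha$ at $\lambda=0$ and $(\alpha-1)^2D_\alpha/\alpha$ at $\lambda=1$. Hence
$$D_\alpha\le\alpha\kappa^2/2\le400\alpha m(1+B)\delta^2 .$$
The case $\alpha=1$ follows by monotonicity in $\alpha$. ∎

**Proof of Theorem 3.2.** Let $S'$ be $S$ with $X_1$ replaced by an independent copy. For an evaluation loss $\ell$ with values in $[0,1]$, the gap equals $\mathbb E\int\ell(\theta;X_1)\,d(\rho^{S'}-\rho^S)$. Pinsker's inequality and Theorem 3.1, with $m=2n$, $B=\beta$ and $\delta=\beta/N$, give the last term.

The bound (6) survives weak limits, so $I(S;\theta)\le\mathbb E\,\mathrm{KL}(\rho^S\|\nu)\le2n\beta$. The gap is at most $\sqrt{I(S;\theta)/2N}$ (Xu and Raginsky, 2017), which gives the middle term. ∎

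## B APPENDIX: TWO REDUCTIONS

In Appendices B–D, $X$ is uniform on $\{\pm1\}^K$ and $\bar x$ is the sample mean. Thus $\mathbb E\bar x_j^2=1/N$ and $\mathbb E\bar x_j^4\le3/N^2$.

Rescale the coordinates so that $\nu$ is standard Gaussian. A block is then the semigroup on $L^2(e^{-f}\nu)$ of the Dirichlet form
$$\sum_{i\in I}\Lambda_i\int|\partial_i\varphi|^2e^{-f}d\nu .$$
We call $\Lambda_i$ the *speed* of coordinate $i$. This definition makes sense for every bounded measurable $f$.

**Lemma B.1** *(a) A game with a bounded measurable loss is a limit of smooth games, with convergence of $er$ and convergence of the output laws in total variation. In particular, it satisfies $|er|\le\mathcal G$ and Theorems 3.1 and 3.2.*

*(b) Give each coordinate an integer rank. Any finite schedule of the following ideal blocks is a limit, in total variation, of actual schedules.*

- *Resample the player's coordinates of rank at least $r$ from their conditional Gibbs law.*
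- *Run the player's coordinates of rank $r$ at unit speed for time $\tau$, in the potential obtained by integrating out its higher ranks. Then resample those higher ranks.*

*In both cases the lower ranks stay fixed.*

**Proof.** (a) Mollification preserves ranges, does not increase supremum distances, and converges almost everywhere. The forms have a common domain and uniformly equivalent norms. Subtracting the weak resolvent equations and using dominated convergence shows that the resolvents converge strongly in $L^2(\nu)$. The Trotter–Kato theorem gives the same for the semigroups, and hence for their finite products.

(b) Give rank $r$ the speed $\xi^{-r}$, use block lengths $\xi^{r-1/2}$ and $\tau\xi^r$ respectively, and let $\xi\to0$. Multiply the form by the block length. Each coefficient then tends to $\infty$, $\tau$ or $0$.

A weak limit of functions with bounded energy is independent of the coordinates whose coefficient diverges, and the remaining energy is lower semicontinuous. For smooth functions independent of those coordinates, the energies converge. This is Mosco convergence, which implies strong convergence of the resolvents, and of the semigroups at positive times (Mosco, 1994). The limit semigroups are the stated ideal blocks. ∎

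The next lemma converts information stored by the learner into a generalization gap.

**Lemma B.2** *Consider an $n$-round game with $\beta J^0=\beta/2+W$, where*
$$W(\theta;x)=W_0(\theta)+\gamma\,h(\theta)\cdot x,\qquad|W|\le\beta/4,\qquad\|h\|_1\le1,$$
*and suppose that*
$$\int h\,e^{W_0}\,d\nu(\theta_d)=0\quad\text{for every }\theta_z .\tag{8}$$
*Put $\eta=\gamma\sqrt{n(1+\beta)}/N$. Suppose that some function $b(\theta_z)\in[-1,1]^K$ of the output satisfies*
$$K^{-1/2}\,\mathbb E[b\cdot\bar x]\ge c_1\eta .\tag{9}$$
*There is $\eta_0=\eta_0(c_1)>0$ such that, if $c_2\Gamma\le\eta\le\eta_0$, then $\mathcal G\ge c(c_1,c_2)\,\Gamma$.*

**Proof.** Let $P$ be the law of $(\theta_z,X_1)$. Let $Q$ be its law when $X_1$ is replaced by an independent copy during training. Theorem 3.1 with $\delta=2\gamma/N$ gives $\mathrm{KL}(P\|Q)\le3200\eta^2$.

Put $Z=K^{-1/2}b\cdot X_1$. Then $\mathbb E_PZ\ge c_1\eta$, while under $Q$ the variable $Z$ is symmetric and 1-subgaussian. Let $g(\theta_z;x)$ be $b\cdot x/(T\sqrt K)$ clipped to $[-1,1]$, and set $\zeta=Z-Tg$. For $0\le\lambda\le1$,
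$$\mathbb E_Qe^{\lambda\zeta}\le1+\lambda^2\,\mathbb E_Q(\cosh\zeta-1)\le e^{\epsilon_T\lambda^2},$$
where $\epsilon_T$ depends only on $T$ and tends to zero as $T\to\infty$. The entropy inequality with $\lambda=\eta/\eta_0$ gives
$$\mathbb E_P\zeta\le(3200\eta_0+\epsilon_T/\eta_0)\,\eta .$$
Choose $\eta_0$ and then $T$ so that this is at most $c_1\eta/2$. The empirical mean $\bar g$ of $g$ then satisfies $\mathbb E\bar g\ge c_1\eta/(2T)$. The population mean of $g$ is zero, since $g$ is odd in $x$.

Give the adversary a further coordinate $w$, and add $\frac14\mathbf 1_{w\in E}\,g$ to the loss, where $\nu(E)=p$. By Lemma B.1, we may keep $w$ fixed until the last block, and resample all the adversary's coordinates in that block. Given $(\theta_z,S)$, the final $w$ is independent of the others. We bound the two contributions to $\mathbb E[J_N-J]$.

The original loss contributes $(\gamma/\beta)\,\mathbb E[h\cdot\bar x]$. This is nonnegative, because $s\mapsto\log\int e^{W_0+s\gamma h\cdot\bar x}d\nu(\theta_d)$ is convex and, by (8), has zero derivative at $0$.

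The conditional probability that the final $w$ lies in $E$ is increasing in $\bar g$ and equals $p$ at $\bar g=0$. The added loss therefore contributes at least $\frac p4\mathbb E\bar g$. If $w$ starts outside $E$, the learner follows the original game. If $w$ starts inside $E$, Theorem 3.2 gives $|\mathbb E\bar g|\le40\Gamma$. Hence
$$\mathcal G\ge\frac p4\Big((1-p)\frac{c_1c_2}{2T}-40p\Big)\Gamma .$$
A sufficiently small $p$ completes the proof. ∎

## C APPENDIX: LOW TEMPERATURE

**Proof of Theorem 4.1.** By monotonicity, assume $n\le N^2$. Let $M$ be a large absolute constant, and put
$$k=\lfloor\beta/16M\rfloor,\qquad D=e^k,\qquad\epsilon=D^{-M},\qquad\gamma_1=\min(k,\sqrt N).$$
The constant $C$ in the theorem is chosen last, so that $D$ exceeds any prescribed multiple of $N$. Exponents in $D^{O(1)}$ do not depend on $M$. Let $0<\gamma\le\gamma_1$ and
$$L=\max\big\{2,\lfloor\min(\sqrt n,\sqrt N/\gamma_1)\rfloor\big\},\qquad G=\max\{1,\lfloor n/L^2\rfloor\},\qquad K=kG .$$
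Then $L^2/4\le n/G\le2L^2$ and $L\gamma\le2\sqrt N$.

*Step 1: the game.* The learner has $K$ coordinates of unit speed, split into $G$ groups of size $k$. Partition each coordinate axis into $L$ *cells* of equal Gaussian mass $\mu_0$, separated by $L-1$ *walls* of mass $\epsilon$. A *box* is a product of cells.

The Gaussian density $\nu(z)$ is at least $c/L$ on the walls and on the bounded cells. So the quantity $r_i=\int_{\text{wall }i}dz/\nu(z)$ lies between $\epsilon$ and $O(L^2\epsilon)$. Put $H_i=-\log(\epsilon r_i)$.

The adversary has one coordinate. Intervals of equal Gaussian mass encode all choices of a group together with, for each $j$ in that group, a parity and a direction $s_j\in\{\pm1\}$. The cells of coordinate $j$ with that parity are *marked*. A wall joining a marked cell $i$ to cell $i+s_j$ is *open*. All other walls, including those of the other groups, are closed.

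Let $\mathsf m$ be the number of learner coordinates lying in marked cells. Define
$$W=\begin{cases}\mathsf m\log3&\text{in a box},\\ \mathsf m\log3+H_i-\gamma s_jx_j&\text{if coordinate }j\text{ is in open wall }i\text{ and all others are in cells},\\ 4\log(1/\epsilon)&\text{otherwise.}\end{cases}$$
Then $0\le W\le4Mk\le\beta/4$. Each wall can be opened in two ways, with opposite $s_j$ and the same $W_0$. Thus (8) holds.

Every adversary block resamples from the Gibbs law. Every learner block has length $t=\mu_0/(4\epsilon)$. Write $a_j=\gamma\bar x_j$.

*Step 2: reduction to a finite chain.* Fix $S$ and the adversary's state. Consider the chain on boxes in which coordinate $j$ crosses an open wall at rate $\frac34e^{s_ja_j}$ from the marked side and $\frac14e^{s_ja_j}$ from the other side.

We claim that a learner block started from $\nu(\cdot\mid B_0)$, for any box $B_0$, ends within total variation $D^{O(1)}\sqrt\epsilon$ of the following law: run the chain for unit time, and then sample from $\nu$ conditioned on the final box.

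Put $\pi=e^{-W(\cdot\,;\bar x)}\nu/\mu_0^K$ and $\mathcal E(u,\psi)=t\int\nabla u\cdot\nabla\psi\,d\pi$. Each box has $\pi$-mass in $[3^{-k},1]$. For $0\le s\le1$, let $u_s$ and $\bar u_s$ be the $\pi$-densities of the rescaled diffusion and of the chain. The latter is supported on at most $2^k$ boxes, and $|\bar u_s|+|\partial_s\bar u_s|\le D^{O(1)}$.

Extend $\bar u_s$ to a function $\tilde u_s$ by tensor-product interpolation, affine in $\int dz/\nu(z)$ across each wall. Outside the boxes, its support has $\nu/\mu_0^K$-measure at most $D^{O(1)}\epsilon$, and $|\nabla\tilde u_s|\le D^{O(1)}/\epsilon$. Its energy in the region given by the third case of $W$ is therefore at most $D^{O(1)}\epsilon^2$.

For a test function $\psi$, let $\psi(B)$ and $\psi(F)$ denote its Gaussian averages over a box and over a face. An open wall between boxes $B,B'$, with faces $F,F'$, contributes exactly
$$\kappa_{BB'}\big(\bar u_s(B')-\bar u_s(B)\big)\big(\psi(F')-\psi(F)\big)$$
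to $\mathcal E(\tilde u_s,\psi)$. Here $\kappa_{BB'}$ is $\pi(B)$ times the chain's rate from $B$ to $B'$, by the choice of $H_i$ and $t$. Integrating along the normal direction gives
$$|\psi(F)-\psi(B)|\le O(L)\int|\nabla\psi|\,d\nu(\cdot\mid B)\le D^{O(1)}\sqrt{\epsilon\,\mathcal E(\psi,\psi)} .$$
On unbounded cells, this uses the boundedness of the Gaussian Mills ratio.

Once face averages are replaced by box averages, the wall terms cancel the box part of $\langle\partial_s\tilde u_s,\psi\rangle_\pi$, by the chain's forward equation. Thus
$$|\langle\partial_s\tilde u_s,\psi\rangle_\pi+\mathcal E(\tilde u_s,\psi)|\le D^{O(1)}\sqrt\epsilon\,\big(\|\psi\|_{L^2(\pi)}+\mathcal E(\psi,\psi)^{1/2}\big).$$
Take $\psi=u_s-\tilde u_s$, whose initial norm is at most $D^{O(1)}\sqrt\epsilon$. Gronwall's inequality gives a bound of the same form at $s=1$. The reachable boxes have $\pi$-mass at most $2^k$ and carry all the mass of $\bar u_1$, so the claim follows.

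The errors add over the $n$ rounds, and the initial probability of lying outside the boxes is at most $KL\epsilon$. Fix $M$ so that replacing the diffusion by the chain changes the left side of (9) by at most $1/D$.

*Step 3: the chain stores the data.* Suppose the learner is in a box. The adversary's Gibbs law chooses the group and the directions uniformly, and marks each current cell of that group with probability $q=3/4$. In the first round, $q=1/2$ instead.

Fix $j$, and write $a=a_j$ and $\vartheta(a)=1-\exp(-e^a)$. The cell index $Y$ of coordinate $j$ starts uniform on $\{1,\dots,L\}$. In each round it moves by $\pm1$ with probability $p_\pm/G$, where
$$p_\pm=\tfrac18\big(3q\,\vartheta(\pm a)+(1-q)\,\vartheta(\mp a)\big),\qquad p_++p_-\le\tfrac58 .$$
Moves out of $\{1,\dots,L\}$ are suppressed.

Let $b_j=\phi(Y)$, where $\phi(i)=-\cos(\pi(i-\frac12)/L)$, and let $b_j=0$ on walls. We have $\phi(0)=\phi(1)$ and $\phi(L+1)=\phi(L)$. With $\lambda=2-2\cos(\pi/L)$,
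$$\mathbb E\phi(Y_{l+1})=\Big(1-\frac{\lambda(p_++p_-)}{2G}\Big)\mathbb E\phi(Y_l)+\frac{p_+-p_-}{2G}\,\mathbb E\big[\phi(Y_l+1)-\phi(Y_l-1)\big].$$
Since $n/G\le2L^2$, the product of the first factors over all rounds is bounded below by a positive constant. If $a\ge0$, the last term is nonnegative, so $\mathbb E\phi(Y_n)\ge0$.

Suppose that $0\le\bar x_j\le4/\sqrt N$. Then $aL\le8$, $p_+-p_-\ge ca$ and $p_+/p_-\le e^{2a}$. After the first round, each cell has probability at least $3/(8L)$. The later rounds share a stationary law whose weights differ by a factor of at most $e^{16}$. By the maximum principle, every cell always has probability at least $c/L$. The last expectation in the recursion is therefore at least $c/L$, and
$$\mathbb E\phi(Y_n)\ge c\,\frac{na}{GL}\ge c'La .$$

Negative $a$ is symmetric. Since $\mathbb E[\bar x_j^2;|\bar x_j|\le4/\sqrt N]\ge13/(16N)$, the chain satisfies
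$$K^{-1/2}\,\mathbb E[b\cdot\bar x]\ge c\sqrt K\,L\gamma/N\ge2c_1\eta$$
for an absolute constant $c_1>0$.

Take the largest $\gamma\le\gamma_1$ for which $\eta\le\eta_0(c_1)$. Then $\eta\ge c_2\Gamma$ and $\eta\ge\min(\eta_0,1/N)$. For large $C$, the error $1/D$ is at most $c_1\eta$. Lemma B.2 completes the proof. ∎

## D APPENDIX: FIXED TEMPERATURE

Constants in this appendix may depend on $\beta$. High walls are no longer available. Instead, the adversary runs a clock, and the learner writes one coordinate at a time.

For $|a|\le1$, let $U_a(s)=A(\cos s+a\sin2s)$. Let $v(a)$ be the mean displacement over time $\tau$ of $ds=-U_a'(s)dt+\sqrt2\,dB$, started on $[0,2\pi)$ with density proportional to $e^{U_a}$. The function $v$ is smooth, and it is odd by reflection. Expanding the semigroup and integrating by parts gives
$$v(a)=-\frac{\tau^2}2\,\frac{\int(U_a')^3e^{U_a}}{\int e^{U_a}}+O(\tau^3),\qquad v'(0)=\tfrac34\tau^2A^3(1+O(A))+O(\tau^3).$$
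Fix a small $A\le\min(1,\beta/16)$, and then a small $\tau\le1$, so that $v'(0)>0$. Fix $a_0\in(0,1]$ with $v(a_0)>0$.

For $\omega\ge1$, a *kick* from $z$ first draws a phase $y$ so that $s_0=\omega z-y$ modulo $2\pi$ has density proportional to $e^{U_a}$. It then runs the unit-speed block with potential $U_a(\omega z-y)$ for time $\tau/\omega^2$.

After rescaling time, the new position is $e^{-\tau/\omega^2}z+\zeta/\omega$, where
$$\zeta=\int_0^\tau e^{-(\tau-t)/\omega^2}\big(-U_a'(s_t)dt+\sqrt2\,dB_t\big),\qquad ds_t=-\Big(U_a'(s_t)+\frac z\omega+\frac{s_t-s_0}{\omega^2}\Big)dt+\sqrt2\,dB_t .$$
The variable $\zeta$ has uniformly bounded moments. For fixed $s_0$ and $B$, its derivatives in $a$ and in $z/\omega$ are bounded, by Gronwall's inequality. Its mean is a smooth function of $(a,z/\omega,\omega^{-2})$ and equals $v(a)$ when the last two arguments vanish. Hence
$$|\mathbb E\zeta-v(a)|+|\partial_a\mathbb E\zeta-v'(a)|\le C\,\frac{1+|z|}\omega,\qquad|\partial_z\mathbb E\zeta|\le\frac C\omega .\tag{10}$$
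By Girsanov's theorem, the laws of up to $m$ kicks with parameters $a$ and $0$, from a common start, satisfy
$$\mathrm{TV}\le C|a|\sqrt m .\tag{11}$$
This remains true if the potential is multiplied by a number in $[0,1]$.

**Lemma D.1** *Apply $m$ kicks with $\omega=R\sqrt m$, where $R\ge1$, to $z_0\sim\mathcal N(0,1)$. With $c_*=v'(0)\,\mathbb E\tanh'(z_0)>0$,*
$$\mathbb E\tanh z_m=\frac{a\sqrt m}R\Big(c_*+O\big(R^{-1}+|a|\sqrt m\big)\Big).$$

**Proof.** Let $P_a$ be the kick kernel and $b=\tanh$. Expand around $e^{-\tau/\omega^2}z$, and use (10) and the exponential decay of the derivatives of $b$. Uniformly in $z$,
$$|P_0b-b|+|P_0b'-b'|\le C\omega^{-2},\qquad|\partial_aP_ab-v'(a)b'/\omega|\le C\omega^{-2}.$$
Together with (11), these give $\mathbb E_ab'(z_l)=\mathbb Eb'(z_0)+O(R^{-2}+|a|\sqrt m)$ for $l\le m$.

By symmetry, $\mathbb E_0b(z_m)=0$. Therefore
$$\mathbb E_ab(z_m)=\sum_{l<m}\Big(\mathbb E_a\big[(P_a-P_0)b(z_l)\big]+(\mathbb E_a-\mathbb E_0)\big[(P_0b-b)(z_l)\big]\Big).$$
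Each summand equals $v(a)\,\mathbb E_ab'(z_l)/\omega+O(|a|\sqrt m/\omega^2)$. Substituting $v(a)=v'(0)a+O(|a|^3)$ proves the lemma. ∎

**Proof of Theorem 4.2.** By monotonicity, assume $n\le N^2$. The loss $(1+x_1\operatorname{sign}\theta_d)/2$ with one Gibbs resampling has gap $\frac12\mathbb E[\bar x_1\tanh(\beta\bar x_1/2)]\ge c/N$. This settles bounded $n$.

We may thus assume $n'=\lfloor n/C_0\rfloor\ge1$, where $C_0$ is a constant fixed below. Put $K=\lceil n'/N\rceil$ and $m=\lfloor n'/K\rfloor$. Then $m\le N$, $Km\ge n'/2$ and $K^2\le4n'$.

*Step 1: the game.* In increasing order of rank, the learner's coordinates are $z_1,\dots,z_K,y_0$. The adversary has a clock $p$, and phases $y_1,\dots,y_K$ of a common higher rank. Each phase $y_j$, for $0\le j\le K$, is $2\pi$ times the Gaussian distribution function of a coordinate, so its prior is uniform on the circle.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-\frac14,\frac14]$ and supported in $(-\frac12,\frac12)$. For large constants $R,\ell,C_1$, put $\chi_j(p)=\chi(p/\ell-j)$, $\omega=R\sqrt m$ and $\omega_0=C_1\ell K$. For $0<\gamma\le1$, define
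$$W=-U_{a_0}(\omega_0p-y_0)+\sum_{j=1}^K\chi_j(p)\,U_{\gamma x_j}(\omega z_j-y_j).$$
Then $|W|\le4A\le\beta/4$. Condition (8) follows by reflecting $\omega z_j-y_j$.

We use two kinds of ideal rounds.

- In a *clock round*, the learner resamples only $y_0$. The adversary then runs $p$ for time $\tau/\omega_0^2$.
- In a *write round for $j$*, the learner runs $z_j$ for time $\tau/\omega^2$. The adversary then resamples only its phases.

*Step 2: the clock is accurate.* Integrating out $y_1,\dots,y_K$ removes all dependence on $z$. Given $S$, the clock is therefore a Markov chain on its own. Each of its steps is a kick with parameters $(a_0,\omega_0)$ and an extra force that is bounded uniformly in $S$ and $\ell\ge1$. By Gronwall's inequality, this force changes the mean increment by $O(\omega_0^{-2})$.

Let $\psi(p)$ be the mean increment without the extra force. By (10),
$$\psi(p)=\frac{v(a_0)}{\omega_0}+O\Big(\frac{1+|p|}{\omega_0^2}\Big),\qquad|\psi'|\le\frac C{\omega_0^2}.$$
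Set $\bar p_0=0$ and $\bar p_{l+1}=\bar p_l+\psi(\bar p_l)$. For large $C_1$, this sequence passes $\ell K$ within $\omega_0^2$ steps, with increments in $(0,1]$.

The actual increments have conditional variance $O(\omega_0^{-2})$. The discrete Gronwall inequality gives $\mathbb E[(p_l-\bar p_l)^2\mid S]\le C$ for $l\le\omega_0^2$, with $C$ independent of $\ell$.

When $\bar p$ first passes $\ell j$, insert *epoch $j$*, consisting of $m$ write rounds for $j$. The total number of rounds is at most $Km+\omega_0^2$, which is at most $n$ if $C_0=1+4C_1^2\ell^2$. By Chebyshev's inequality, $\chi_j(p)=1$ during epoch $j$ with conditional probability at least $1-C/\ell^2$.

*Step 3: each epoch stores one mean.* Coordinate $z_j$ stays fixed after epoch $j$. Put $b_j=\tanh z_j$ and $a=\gamma\bar x_j$, and condition on $S$ and the clock path.

Suppose the clock is correct in epochs $j-1$ and $j$, or just in epoch 1 if $j=1$. Then $z_j$ enters its epoch with the standard Gaussian law and receives $m$ kicks. Lemma D.1 applies.

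For every clock path, the conditional mean of $b_j$ is $O(|a|\sqrt m)$. To see this, compare the evolution of $(z_j,y_j)$ with its evolution for $a=0$, whose law is symmetric. Before epoch $j$, each resampling kernel changes by $O(|a|)$ in total variation, and consecutive resamplings of $y_j$ overwrite each other. Each resampling of $z_j$ has density bounded below with respect to $\nu$, so it contracts total variation by a fixed factor. The discrepancy at the start of the epoch is thus $O(|a|)$, and (11) covers the epoch itself.

Combining the two cases gives
$$\mathbb E[b_j\mid S]=\frac{a\sqrt m}R\Big(c_*+O\big(R^{-1}+|a|\sqrt m+R/\ell^2\big)\Big).$$
Since $m\le N$, we have $\sqrt m\,\mathbb E|\bar x_j|^3\le C/N$. Choose $R$ large and then $\ell$ large. For every sufficiently small $\gamma$,
$$K^{-1/2}\,\mathbb E[b\cdot\bar x]\ge c\gamma\sqrt{Km}/N\ge2c_1\eta ,$$
with $c_1$ independent of $\gamma$.

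Fix such a $\gamma$ with $\gamma\sqrt{1+\beta}\le\eta_0(c_1)$. Since $n\le N^2$, we have $c_2\Gamma\le\eta\le\eta_0$. Lemmas B.1 and B.2 complete the proof. ∎

## E APPENDIX: SIMULTANEOUS TRAINING

**Proof of Theorem 5.1.** *Step 1: a periodic game with nonzero drift.* On the two-dimensional torus, let
$$U(z,d)=\cos z+\cos(z+d)+\sin(2z+d),\qquad F=(\partial_zU,-\partial_dU),\qquad\mathcal L=\Delta-AF\cdot\nabla .$$
Integrals in this step use the normalized Lebesgue measure. For small $A$, the stationary density has a convergent expansion $\varrho=1+A\varrho_1+A^2\varrho_2+\cdots$, with $\Delta\varrho_{i+1}=-\operatorname{div}(\varrho_iF)$. In particular,
$$\varrho_1=-\cos z-\tfrac35\sin(2z+d),\qquad\int\varrho_1\,\partial_zU=0 .$$
The function $\phi=\sin z+\frac12\sin(z+d)-\frac25\cos(2z+d)$ satisfies $\Delta\phi=\partial_zU$. Hence
$$\int\varrho_2\,\partial_zU=\int\varrho_1\,F\cdot\nabla\phi=-\tfrac1{40}+\tfrac9{40}=\tfrac15 ,$$
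where the two fractions come from the two terms of $\varrho_1$.

The mean drift $v=-A\int F\varrho$ therefore has first component $-A^3/5+O(A^4)$. Since also $\int\varrho_1\partial_dU=0$, we have $|v|=O(A^3)$. The equation $\mathcal L\chi=v+AF$ has a periodic vector-valued solution with $\|\chi\|_{C^1}=O(A)$.

*Step 2: the loss.* Let $X$ be uniform on $\{1,\dots,K\}$ with $K=\lceil4N^2/\varepsilon\rceil$, and let $\theta_z=(z_j)_{j\le K}$ and $\theta_d=(d_j)_{j\le K}$. Choose $T$ so that $\mathbb P(\mathcal N(0,1)<-T)\le\varepsilon/4$. Let $H$ be smooth and nondecreasing, zero below $-T-1$ and one above $-T$, with $H'\le2$. For $0<\epsilon\le\varepsilon/4$ and $\omega\ge1$, define
$$J^0(\theta;x)=(1-\epsilon)H(z_x)+\frac\epsilon6\big(3+U(\omega z_x,\omega d_x)\big),\qquad A=\frac{\epsilon\beta}{6N}\le\epsilon .$$
Given $S$, the pairs $(z_j,d_j)$ evolve independently. Those with $j\notin S$ remain standard Gaussian. Hence $\mathbb EJ(\theta_t)\ge(1-\varepsilon/4)^3\ge1-\varepsilon$.

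*Step 3: the training points escape.* The sample has a repeated value with probability at most $\varepsilon/8$. Otherwise, each pair $\xi=(z_j,d_j)$ with $j\in S$ solves
$$d\xi=\big(-\omega AF(\omega\xi)-\xi+r(\xi)\big)dt+\sqrt2\,dB,\qquad|r|\le2 .$$
Put $Y=\xi+\chi(\omega\xi)/\omega$. Itô's formula gives
$$dY=\big(\omega v-(I+D\chi)(\xi-r)\big)dt+\sqrt2\,(I+D\chi)\,dB .$$
The process $E_t=Y_t-\omega v(1-e^{-t})$ thus has a bounded diffusion coefficient and drift $-E_t+O(A|E_t|+\omega A^4+1)$. For small $A$, it follows that $\sup_t\mathbb E|E_t|^2\le C(1+\omega^2A^8)$.

For $t\ge1$, the first component of $\omega v(1-e^{-t})$ is at most $-\omega A^3/10$. Once $\omega A^3\ge20(T+2)$, Chebyshev's inequality gives
$$\mathbb P\big(z_j(t)>-T-1\big)\le C\big((\omega A^3)^{-2}+A^2\big).$$
Choose $\epsilon$ small and $\omega=C(\varepsilon)A^{-3}$, so that this probability is at most $\varepsilon/4$. Then $\mathbb EJ_N(\theta_t)\le\varepsilon$ for all $t\ge1$. Finally, $\omega=\mathcal O_\varepsilon((N/\beta)^3)$, which gives the derivative bounds. ∎
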